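\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ii}{\mathrm{i}}

\title{Minimax Sampling Error under the Schr\"odinger-F\"ollmer Assumptions in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Kang, Liu and Zhou bounded the error of the Schr\"odinger-F\"ollmer sampler when the density ratio $f$ of the target to $N(0,I_p)$ is bounded below and $f,\nabla f$ are Lipschitz. Their bounds are at best polynomial in the number $N$ of evaluations. We determine how far any sampler can improve on them. Among samplers that do not know the normalizing constant and make at most $N$ value and gradient queries on every run, the minimax error in Wasserstein distance and in total variation is
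\[
\exp\Big\{-\Theta\Big(N\log\Big(2+\frac{\log N}{\log 2p}\Big)+\frac{N\log N}{p}\Big)\Big\}
\]
for all $p\ge1$ and $N\ge N_0$. Here $N_0$ and the implied constants depend only on the constants in the assumptions. The lower bound holds already for nearly Gaussian, strongly log-concave targets. The upper bound needs only a Lipschitz ratio and no gradients. It counts queries and places no limit on other computation.
\end{abstract}

\section{Introduction}

When a density is known only up to a constant, the cost of sampling from it is usually measured by the number of times it is evaluated. Let $G=N(0,I_p)$, let $\mu$ be the target, and let $f=d\mu/dG$. The Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{sfs} discretizes
\[
dX_t=\nabla\log Q_{1-t}f(X_t)\,dt+dB_t,\qquad t\in[0,1],\qquad X_0=0,
\]
where $Q_t$ is the heat semigroup. It takes $K$ steps of size $s=1/K$ and estimates each drift from $m$ Gaussian points. Every run therefore uses $N=Km$ evaluations.

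Jiao, Kang, Liu and Zhou \cite{jklz} analyzed SFS when $f$ and $\nabla f$ are Lipschitz and $f$ is bounded away from zero. They obtained a $W_2$ error of $\mathcal O(\sqrt{ps}+\sqrt{p/\log m})$, and of $\mathcal O(\sqrt{ps}+\sqrt{p/m})$ if $f$ is also bounded above. With more smoothness, the time error has since been reduced to $\mathcal O(ps)$ \cite{wz1}, and to nearly order $3/2$ by a Runge-Kutta scheme \cite{lwz}. The bound $\mathcal O(ps|\log s|+p/m)$ holds in total variation \cite{wz2}. None of these bounds decays faster than a power of $N$.

Other samplers converge much faster on related classes. For smooth log-densities on a cube of fixed dimension, Holzm\"uller and Bach \cite{hb} showed that the error can be superexponentially small in $N$. For $1$-Lipschitz $\log f$ and value queries, Vence-Nogueira \cite{vn} showed that the optimal dimension-free fixed budget for accuracy $\delta$ is $\Theta(\log(1/\delta))$, with a lower bound for smooth strongly log-concave targets. These results concern the two extremes of fixed and unrestricted dimension.

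In this paper we find the joint dependence on $N$ and $p$. Under the assumptions of \cite{jklz}, with an unknown normalizing constant and $N\ge N_0$, the minimax error is $\exp\{-\Theta(N\Lambda)\}$, where
\begin{equation}\label{Lam}
\Lambda=\Lambda(N,p)=\log\Big(2+\frac{\log N}{\log 2p}\Big)+\frac{\log N}{p}.
\end{equation}
Thus superexponential accuracy is possible exactly when the budget is superpolynomial in the dimension, even if gradients are available. To our knowledge, matching bounds across all dimensions were not known before.

Section \ref{sec2} defines the query model and describes a sampler. Section \ref{sec3} states the bounds, and Section \ref{sec4} concludes. All proofs are in Appendix \ref{app}.

\section{Samplers with a fixed budget}\label{sec2}

Throughout, $f\ge0$ and $\int f\,dG=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The assumptions of \cite{jklz} are:
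\begin{itemize}
\item[(\textbf{A1})] $f$ and $\nabla f$ are $\gamma$-Lipschitz;
\item[(\textbf{A2})] $f\ge\xi>0$.
\end{itemize}
Its faster rates also require $f\le\zeta<\infty$. We take $\gamma>0$ and $\xi<1<\zeta$, since otherwise $f\equiv1$ is the only possible ratio. For $0<\eta\le1/8$, define
\begin{align*}
\mathcal L_p(\gamma)&=\{f:\ f\text{ is $\gamma$-Lipschitz}\},\\
\mathcal S_p(\eta)&=\{f\in C^\infty:\ |f-1|,\ |\nabla f|,\ \|\nabla^2f\|\le\eta\text{ on }\R^p\}.
\end{align*}
The class defined by (\textbf{A1}), with or without the two bounds on $f$, lies between $\mathcal S_p(\eta)$ and $\mathcal L_p(\gamma)$ for $\eta=\min\{\gamma,1-\xi,\zeta-1,1/8\}$. For $f\in\mathcal S_p(\eta)$, the potential $V=|x|^2/2-\log f$ of $\mu$ satisfies $\|\nabla^2V-I_p\|\le4\eta$.

A \emph{sampler with budget $N$} is a measurable randomized procedure with access to $g=Zf$, where $Z>0$ is unknown. A query at $x$ returns $(g(x),\nabla g(x))$. Whatever the answers are, the sampler makes at most $N$ adaptive queries and returns a point $Y\in\R^p$. It may depend on $p$ and on the class. SFS, with either drift estimator of \cite{jklz}, has budget $Km$. For a class $\mathcal F$, put
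\[
\mathcal E_N(\mathcal F)=\inf_{\text{budget }N}\ \sup_{f\in\mathcal F,\ Z>0}W_2(\Law(Y),\mu).
\]

Our sampler rests on the following way to choose among importance samples.

\begin{proposition}\label{select}
Let $n\ge2$ and $z>0$. Let $(x_i,w_i)_{i\le n}$ be adapted to a filtration $(\mathcal H_i)$, with $w_i\ge0$ and
\[
\E[w_i\varphi(x_i)\mid\mathcal H_{i-1}]=z\int\varphi\,d\mu
\]
for every bounded measurable $\varphi$. Put
\[
\Delta=\sum_{i=1}^n|1-w_i|,\qquad \pi_i=w_i\int_0^1\prod_{l\ne i}(1-tw_l)\,dt .
\]
If $\Delta\le n/4$, the $\pi_i$ are nonnegative and have a positive sum. In that case let $Y=x_i$ with probability proportional to $\pi_i$, and otherwise let $Y=x_1$. Then
\[
\TV(\Law(Y),\mu)\le\E\prod_{i=1}^n|1-w_i|+n\,\E\big[e^{\Delta}1(\Delta>n/4)\big].
\]
\end{proposition}

\begin{remark}
If all $w_i\le1$, then $\pi_i$ is the probability that rejection sampling returns $x_i$ when it scans the points in random order. This averaging is in the spirit of Rao-Blackwellization \cite{cr}. The formula remains usable when some $w_i$ exceed one, so no upper envelope for $f$ is needed.
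\end{remark}

To make the weights close to one, Algorithm \ref{alg} learns the proposal by exponential weighting \cite{cbl}. It uses a finite set $\mathcal N_k$ of functions, constructed in Lemma \ref{net}, which depends only on $p$, $\gamma$ and $k$. The Gaussian mixture that regularizes the target in \cite{jklz} is applied here to the proposal.

\begin{algorithm}[H]
\caption{Sampling with $2n$ values of $g$}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $n$, $k$. Set $u=k^{-1/4}$ and $\varepsilon=k^{-1/10}$.
\STATE Draw $y_1,\dots,y_n$ independently from $G$. Redraw the whole set until $|\frac1n\sum_j\phi(y_j)-\int\phi\,dG|\le u$ for all $\phi\in\mathcal N_k$. This uses no query.
\STATE Set $\widehat Z=\frac1n\sum_jg(y_j)$. If $\widehat Z=0$, return a new point from $G$.
\FOR{$i=1,\dots,n$}
\STATE Let $\phi_i$ be the average of the $\phi\in\mathcal N_k$ with weights proportional to $\exp\big(-4u^3\sum_{l<i}|\phi(x_l)-g(x_l)/\widehat Z|\big)$.
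\STATE Set $q_i=(1-\varepsilon)\phi_i+\varepsilon_i$, with the constant $\varepsilon_i$ chosen so that $\int q_i\,dG=1$.
\STATE Draw $x_i\sim q_i\,dG$ and set $w_i=g(x_i)/(\widehat Zq_i(x_i))$.
\ENDFOR
\STATE Output: the point $Y$ of Proposition \ref{select}.
\end{algorithmic}
\end{algorithm}

\section{Matching bounds in every dimension}\label{sec3}

Let $\Lambda$ be as in (\ref{Lam}).

\begin{theorem}\label{lower}
Let $0<\eta\le1/8$. There are $C$ and $N_0$, depending only on $\eta$, with the following property. For all $p\ge1$ and $N\ge N_0$, and every sampler with budget $N$, there are $f\in\mathcal S_p(\eta)$ and $Z>0$ such that
\[
\min\{W_2(\Law(Y),\mu),\ \TV(\Law(Y),\mu)\}\ge e^{-CN\Lambda(N,p)}.
\]
\end{theorem}

\begin{remark}
An accurate sampler gives an almost unbiased estimate of $1/Z$, and we show that such estimates are expensive. In low dimension we combine disjoint bumps \cite{novak} with the degree bound for decision trees \cite{ns}. This loses a factor $\log\log N$ in the exponent when $N$ is polynomial in $p$.

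In high dimension we instead hide a phase in a Gaussian polynomial whose degree is of order $1+\log N/\log p$. The difficulty is that this random function violates (\textbf{A1}) with a probability far larger than the error to be proved when $N\gg p$. We control its gradient by a local damping factor, and its higher derivatives by an analytic weight on the prior. A contour shift then bounds what any sampler can extract.

Conditioning a Gaussian matrix on adaptive matrix-vector products is a standard device \cite{ser}, and the low-rank argument is related to Vyb\'iral's quadrature bounds \cite{vyb}. Lower bounds for log-concave sampling that grow with the dimension at constant accuracy appear in \cite{chewi,zs,zw}. On the present classes constant accuracy has bounded cost.
\end{remark}

\begin{theorem}\label{upper}
Let $\gamma>0$. There are $c>0$ and $N_0$, depending only on $\gamma$, with the following property. For all $p\ge1$ and $N\ge N_0$, there is a sampler with budget $N$, using only values of $g$, such that for all $f\in\mathcal L_p(\gamma)$ and $Z>0$,
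\[
\max\{W_2(\Law(Y),\mu),\ \TV(\Law(Y),\mu)\}\le e^{-cN\Lambda(N,p)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal S_p(\eta)\subset\mathcal F\subset\mathcal L_p(\gamma)$. For all $p\ge1$ and $N\ge N_0$,
\[
\log\frac1{\mathcal E_N(\mathcal F)}\asymp N\Lambda(N,p).
\]
For $0<\delta\le\delta_0$, the least budget with $\mathcal E_N(\mathcal F)\le\delta$ is of order $\ell/\Lambda(\ell,p)$, where $\ell=\log(1/\delta)$. Both statements also hold in total variation. All constants depend only on $\eta$ and $\gamma$.
\end{corollary}

\begin{remark}
Some cases of Corollary \ref{cor} are as follows.
\[
\begin{array}{l|l}
\text{dimension}&\text{order of }\log(1/\mathcal E_N)\\ \hline
p\ge N^{\alpha},\ \alpha>0\text{ fixed}&N\\
p=\lceil N^{1/\log\log N}\rceil&N\log\log\log N\\
\log N/\log\log N\le p\le e^{\sqrt{\log N}}&N\log\log N\\
p\le\log N/\log\log N&(N\log N)/p
\end{array}
\]
The Monte Carlo terms in \cite{jklz} range from $m^{-1/2}$ to $(\log m)^{-1/10}$, according to whether $f$ is bounded above and below. Neither bound affects the order of the optimal exponent. Strong convexity of $V$ and access to gradients do not affect it either.
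\end{remark}

\begin{remark}
Both restrictions on the sampler in Theorem \ref{lower} are necessary. Suppose that $\xi\le f\le\zeta$.
\begin{itemize}
\item[(i)] If only the expected number of queries is limited, rejection sampling with the envelope $\zeta g(0)/\xi$ is exact at bounded cost.
\item[(ii)] If $Z$ is known, a fixed budget $n\ge\frac{\zeta-\xi}{1-\xi}\log\frac1\xi$ gives an exact sample, by a variant of the acceptance-complement method \cite{kp}. Scan $n$ Gaussian points and accept $x$ with probability $(1-\xi^{1/n})(f(x)-\xi)/(1-\xi)$. All are rejected with probability $\xi$, in which case return a new Gaussian point. The output has density $(f-\xi)+\xi$ with respect to $G$.
\end{itemize}
The regularized ratio $(1-\varepsilon)f+\varepsilon$ in Theorem 3.3 of \cite{jklz} is formed from the normalized $f$. Theorem \ref{lower} does not cover samplers that are given this extra information.
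\end{remark}

\section{Conclusion}\label{sec4}

For unnormalized targets satisfying the assumptions of \cite{jklz}, the best error attainable with a fixed budget of $N\ge N_0$ value and gradient queries is $\exp\{-\Theta(N\Lambda(N,p))\}$, uniformly in the dimension. The constants in the two exponents do not match, and we have not optimized them. Algorithm \ref{alg} enumerates a very large set of functions. We do not know whether its rate can be attained in time polynomial in $N$ and $p$.

\appendix
\section{Appendix}\label{app}

We prove Proposition \ref{select}, Theorems \ref{lower} and \ref{upper}, and Corollary \ref{cor}, in that order.

\subsection{Proof of Proposition \ref{select}}

\begin{proof}
Put $d_l=1-w_l$, so that $1-tw_l=1-t+td_l$. If $\Delta\le n/4$, the average of $|d_l|$ over $l\ne i$ is at most $1/2$. Expanding the product and using the arithmetic-geometric mean inequality gives
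\[
\prod_{l\ne i}(1-t+td_l)\ge2(1-t)^{n-1}-\prod_{l\ne i}(1-t+t|d_l|)\ge2(1-t)^{n-1}-(1-t/2)^{n-1}.
\]
The right side has a positive integral over $[0,1]$, so $\pi_i\ge0$. Integrating the derivative of $\prod_l(1-tw_l)$ gives $\sum_i\pi_i=1-\prod_ld_l$, which is then at least $1-4^{-n}$.

Let $\nu=\sum_i\pi_i\delta_{x_i}$, a signed measure in general. Successive conditioning gives
\[
\E\nu=nz\int_0^1(1-tz)^{n-1}dt\cdot\mu=(1-(1-z)^n)\mu,\qquad (1-z)^n=\E\prod_ld_l .
\]
Consider the difference between $\nu$ and the conditional law of $Y$. Its variation norm is at most $\prod_l|d_l|$ if $\Delta\le n/4$. Otherwise it is at most $1+n\prod_l(1+|d_l|)\le2ne^\Delta$. The claim follows because $\TV$ is half the variation norm.
\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{lower}}

In this subsection $c,C>0$ are absolute constants. Fix a smooth function $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a sampler with budget $N\ge2$, and put
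\[
\delta=\sup\Big|\E\psi(Y)-\int\psi\,d\mu\Big|.
\]
The supremum is over $f\in\mathcal S_p(\eta)$, $Z>0$ and $1$-Lipschitz $\psi:\R^p\to[0,1]$. Each such difference is at most both $\TV$ and $W_2$, so it suffices to bound $\delta$ from below.

\begin{lemma}\label{bumps}
For every $p\ge1$, we have $\delta\ge\big(c\eta(\log N)^{-3}N^{-2/p}\big)^{N+2}$.
\end{lemma}

\begin{proof}
Let $q=\min\{p,\lceil\log_2(N+2)\rceil\}$ and $M=\lceil(N+2)^{1/q}\rceil\le4N^{1/p}$. Let $F$ be the standard normal distribution function, and let $\omega(t)=\chi(4qt)\chi(4q(1-t))$. The $M^q$ functions
\[
\prod_{i=1}^q\omega(MF(x_i)-j_i),\qquad j\in\{0,\dots,M-1\}^q,
\]
vanish with all derivatives outside pairwise disjoint open boxes. Since $\int\omega\ge1-1/(2q)$, their common $G$-integral lies in $[M^{-q}/2,M^{-q}]$. Their gradients and Hessians have norm at most $\Gamma=Cq^3M^2\ge1$.

Sum them in disjoint groups of size $\lfloor M^q/(N+2)\rfloor$ to obtain $h_0,\dots,h_n$, where $n=N+1$. These have a common integral $\beta$ with $1/4\le(N+2)\beta\le1$. For $S\subset\{1,\dots,n\}$, put
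\[
g_S=1+\frac\eta\Gamma\sum_{j\in S}h_j,\qquad Z_S=\int g_S\,dG=1+t|S|,\qquad t=\frac{\eta\beta}\Gamma .
\]
Then $g_S/Z_S\in\mathcal S_p(\eta)$, and $h_0$ has mean $\beta/Z_S$ under this target.

Each answer depends on at most one bit of $S$. For fixed internal randomness, the sampler is therefore a decision tree of depth less than $n$. Every leaf has a free bit, so $\sum_S(-1)^{|S|}\E_Sh_0(Y)=0$. On the other hand, partial fractions and $nt\le1$ give
\[
\sum_S\frac{(-1)^{|S|}}{1+t|S|}=\frac{n!\,t^n}{\prod_{j=1}^n(1+tj)}\ge\Big(\frac{nt}{2e}\Big)^n .
\]
Testing with $\psi=h_0/\Gamma$ yields $\delta\ge(\beta/\Gamma)(nt/(4e))^n\ge(c\eta/\Gamma)^{N+2}$.
\end{proof}

The remaining lemmas treat high dimension. Let $k_0\ge80$ be an integer that is large enough in terms of $\eta$. Let the integer $k$ satisfy
\begin{equation}\label{range}
k_0\le k\le\sqrt p/2,\qquad 2Nk^{80}\le p^{k/2}.
\end{equation}
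Set
\[
L=10\log k,\qquad a=e^{-L}=k^{-10},\qquad n=8(2N+1)\le24N.
\]
For $x\ne0$ and a symmetric $p^k\times p^k$ matrix $A$, put
\[
\Phi(x)=(x/|x|)^{\otimes k},\qquad H_A(x)=\Phi(x)^\top A\Phi(x).
\]
Let $\rho(x)=\chi(|x|-\sqrt p)$ and $\psi(x)=\min\{1,(\sqrt p-|x|)_+\}$. By the central limit theorem, both have $G$-integral at least an absolute constant $c_0\in(0,1)$. The hard inputs are
\[
g_{A,\theta}=1-a\rho\,e^{-|\nabla H_A|^2/k^2}\cos(H_A+\theta),\qquad\theta\in\R,
\]
with $g_{A,\theta}(0)=1$. Define
\begin{align*}
J(A)&=\int\rho\,\exp\Big(-k^{-2}\sum_{j=1}^p(\partial_jH_A)^2-\ii H_A\Big)dG,\\
\Omega(A)&=\exp\Big(-a\int\cosh\frac{H_A}{4L}\,dG\Big),\qquad\Psi(A)=\Omega(A)J(A)^n .
\end{align*}
These formulas define entire functions of the entries of $A$. For real $A$, all three have modulus at most one, and
\begin{equation}\label{Z}
Z_{A,\theta}:=\int g_{A,\theta}\,dG=1-a\,\mathrm{Re}\big(e^{-\ii\theta}J(A)\big).
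\end{equation}

We use Kellogg's inequality \cite{kellogg}: a real homogeneous polynomial $R$ of degree $j$ satisfies $\sup_{|x|\le1}|\nabla R|\le j\sup_{|x|\le1}|R|$. For real $A$ we have $H_A(x)=R(x/|x|)$ with $R$ of degree $2k$. Iterating the inequality and applying the chain rule gives
\begin{equation}\label{bern}
\|\nabla^jH_A(x)\|\le C(k/\sqrt p)^j\sup|H_A|,\qquad|x|\ge\sqrt p,\quad j=1,2,3.
\end{equation}

\begin{lemma}\label{admissible}
For real $A$ and $\theta$, either $g_{A,\theta}/Z_{A,\theta}\in\mathcal S_p(\eta)$ or $\Omega(A)\le a^{3n}$.
\end{lemma}

\begin{proof}
Let $S=\sup|H_A|$, and suppose first that $S\le pk$. On $|x|\ge\sqrt p$, write $v=\nabla H_A$, $Q=\nabla^2H_A$ and $E=e^{-|v|^2/k^2}$. By (\ref{bern}), $\|Q\|\le Ck^3$ and $\|\nabla^3H_A\|\le Ck^4$. Moreover,
\[
\nabla E=-\frac{2E}{k^2}Qv,\qquad
\nabla^2E=\frac{4E}{k^4}(Qv)(Qv)^\top-\frac{2E}{k^2}\big(Q^2+\nabla^3H_A[v]\big).
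\]
Hence the first two derivatives of $E\cos(H_A+\theta)$ have norm at most $Ck^6E(1+|v|^2)\le Ck^8$. Those of $\rho$ are bounded by $C$. So $g_{A,\theta}-1$ and its first two derivatives are bounded by $Ck^{-2}$, and the first alternative holds.

Now suppose that $S>pk$. By Kellogg's inequality, $|H_A|\ge S/2$ on a cap of the unit sphere of Euclidean radius $1/(4k)$. The sphere is covered by at most $(1+8k)^p$ such caps, so each has normalized measure at least $(9k)^{-p}$. By (\ref{range}), for large $k_0$,
\[
-\log\Omega(A)\ge\frac a2(9k)^{-p}e^{pk/(8L)}\ge e^{pk/(16L)}\ge p^k\ge3Ln .\qedhere
\]
\end{proof}

\begin{lemma}\label{strip}
Let $A$ be real, and let $P$ be an orthogonal projection of rank at most $2N$. Then $|\Psi(A+zP)|\le3^n$ whenever $0\le\mathrm{Im}\,z\le4L$.
\end{lemma}

\begin{proof}
Since $0\le H_P\le1$, the imaginary part of $H_{A+zP}/(4L)$ lies in $[0,1]$. Its hyperbolic cosine therefore has positive real part, and $|\Omega(A+zP)|\le1$.

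Let $\Sigma=\int\Phi\Phi^\top dG$, and let $U,U'$ be independent uniform unit vectors in $\R^p$. Then
\[
\mathrm{tr}\,\Sigma^2=\E\langle U,U'\rangle^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{p+2j}\le(2k/p)^k\le p^{-k/2}.
\]
By Cauchy-Schwarz and (\ref{range}),
\[
\int H_P\,dG=\mathrm{tr}(P\Sigma)\le(2Np^{-k/2})^{1/2}\le k^{-40}=e^{-4L}.
\]
Also $|\nabla H_P|\le C$ on the support of $\rho$, by (\ref{bern}). By convexity of the exponential,
\[
|J(A+zP)|\le e^{CL^2/k^2}\int e^{4LH_P}dG\le e^{CL^2/k^2}\Big(1+e^{4L}\int H_P\,dG\Big)\le3.\qedhere
\]
\end{proof}

From now on $A$ is the centered Gaussian symmetric matrix with $\E(\mathrm{tr}AB)^2=L\,\mathrm{tr}B^2$ for all symmetric $B$. Independently, $\theta\sim N(0,\sigma^2)$ with $\sigma^2\ge L$. Let $Y$ be the output of the sampler on $g_{A,\theta}$.

\begin{lemma}\label{algside}
We have $\big|\E[\psi(Y)\Psi(A)e^{-\ii n\theta}]\big|\le(3a^3)^n$.
\end{lemma}

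\begin{proof}
Fix the internal randomness of the sampler. Put $M=A+\theta I$, so that $H_M=H_A+\theta$. The answer at $x\ne0$ is determined by $H_M(x)$, $v=\nabla H_M(x)$ and $\nabla^2H_M(x)v$. Holding $v$ fixed, we have
\[
\partial_jH_M=2(\partial_j\Phi)^\top M\Phi,\qquad
\partial_j\partial_vH_M=2(\partial_j\partial_v\Phi)^\top M\Phi+2(\partial_j\Phi)^\top M\partial_v\Phi .
\]
So the two products $M\Phi(x)$ and $M\partial_v\Phi(x)$ determine the answer. Thus $Y$ is a function of at most $2N$ products $Mv_j$, where each $v_j$ is determined by the earlier products.

Condition on these products, and let $P$ project onto the span of the $v_j$. The pair $(A,\theta)$ is a standard Gaussian vector for the squared norm $\mathrm{tr}A^2/L+\theta^2/\sigma^2$. By induction on the number of products, its conditional law is Gaussian with identity covariance on the affine subspace consistent with them.

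Moving in the direction $(-P,1)$ changes $M$ by a multiple of $I-P$, so this direction is parallel to that subspace. Its squared norm is at most $(2N+1)/L$. Conditionally, we can therefore write
\[
(A,\theta)=(A',\theta')+\tau(-P,1),
\]
where $\tau$ is Gaussian with variance at least $L/(2N+1)$ and is independent of $(A',\theta')$.

In the integral of $\Psi(A'-\tau P)e^{-\ii n\tau}$ against the density of $\tau$, move the contour from $\R$ to $\R-4L\ii$. Lemma \ref{strip} justifies this and bounds $\Psi$ by $3^n$. On the new line, $|e^{-\ii n\tau}|=e^{-4Ln}$. The modulus of the Gaussian density grows by a factor of at most $\exp\{(4L)^2(2N+1)/(2L)\}=e^{Ln}$. So the integral has modulus at most $3^ne^{-3Ln}$. Since $\psi(Y)\in[0,1]$ is fixed by the conditioning, the lemma follows.
\end{proof}

\begin{lemma}\label{targetside}
As $\sigma\to\infty$, $\E[\Psi(A)e^{-\ii n\theta}/Z_{A,\theta}]$ tends to a real number that is at least $(ca^2)^n$.
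\end{lemma}

\begin{proof}
For $0\le b<1$, the $n$th Fourier coefficient of $(1-b\cos t)^{-1}=\sum_jb^j\cos^jt$ is at least $(b/2)^n$, because every term has nonnegative Fourier coefficients. As $\sigma\to\infty$, $\theta$ becomes uniform modulo $2\pi$. By (\ref{Z}) and dominated convergence, the limit exists, is real, and is at least
\[
(a/2)^n\,\E[\Omega|J|^{2n}]\ge(a/2)^n\big(\E[\Omega|J|]\big)^{2n}.
\]
Here we used $\Omega\le1$ and Jensen's inequality.

The field $H_A$ has covariance $L\langle x/|x|,x'/|x'|\rangle^{2k}$. Its variance is constant, so $H_A(x)\sim N(0,L)$ is independent of $\nabla H_A(x)$. On the support of $\rho$,
\[
\E|\nabla H_A(x)|^2=2kL(p-1)/|x|^2\le2kL.
\]
Hence $\E J\ge c_0e^{-2L/k}e^{-L/2}\ge c_0\sqrt a/2$. Also $\E(1-\Omega)\le ae^{1/(32L)}\le2a$. It follows that $\E[\Omega|J|]\ge c_0\sqrt a/2-2a\ge c_0\sqrt a/4$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

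\begin{proof}
If $\log N\ge(\log2p)^2$, then $\log N/\log2p\ge\sqrt{\log N}$. So $\log\log N\le2\Lambda$, and Lemma \ref{bumps} gives $\delta\ge e^{-CN\Lambda}$.

Otherwise $\log2p>\sqrt{\log N}$, so $p$ is large when $N_0$ is. Take $k=k_0+\lceil2\log N/\log p\rceil$. Then $k\le k_0+C\log p\le\sqrt p/2$ and $p^{k/2}\ge Np^{40}\ge2Nk^{80}$. Thus (\ref{range}) holds.

Since $g_{A,\theta}=1$ wherever $\psi\ne0$, the target mean of $\psi$ is $\int\psi\,dG/Z_{A,\theta}$. It differs from $\E[\psi(Y)\mid A,\theta]$ by at most $\delta$ if the target lies in $\mathcal S_p(\eta)$, and by at most one in any case. Lemma \ref{admissible} and $|\Psi|\le\Omega\le1$ give
\[
\Big|\E\Big[\Big(\psi(Y)-\frac{\int\psi\,dG}{Z_{A,\theta}}\Big)\Psi(A)e^{-\ii n\theta}\Big]\Big|\le\delta+a^{3n}.
\]
Let $\sigma\to\infty$. By Lemmas \ref{algside} and \ref{targetside}, for large $k_0$,
\[
\delta\ge c_0(ca^2)^n-(3a^3)^n-a^{3n}\ge a^{3n}\ge k^{-720N}.
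\]
Finally, $\log k\le C\Lambda$ with $C$ depending only on $\eta$. In both cases some input has error at least $\delta/2$, and the factor $1/2$ is absorbed into $C$.
\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{upper}}

In this subsection and the next, $c$, $C$, $k_0$ and $N_0$ depend only on $\gamma$. We use the Orlicz norm
\[
\|h\|_{\exp}=\inf\Big\{t>0:\int e^{|h|/t}dG\le2\Big\},
\]
which dominates the norm of $L^1(G)$. If $G(|h|>t)\le2e^{-ct/u}$ for all $t\ge u$, then $\|h\|_{\exp}\le Cu$. Gaussian concentration states that a $\gamma$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\gamma^2)}$. In particular, $\|f\|_{\exp}$ and $\|f\|_{L^2(G)}$ are at most $C$ on $\mathcal L_p(\gamma)$.

\begin{lemma}\label{net}
Let $k\ge k_0$, $u=k^{-1/4}$ and $D=\binom{p+k}k$. There is a set $\mathcal N_k$ of at most $e^{2kD}$ functions $\phi:\R^p\to[0,1/u]$, each with $1-Cu\le\int\phi\,dG\le1$, such that every $f\in\mathcal L_p(\gamma)$ satisfies $\|f-\phi_*\|_{\exp}\le Cu$ for some $\phi_*\in\mathcal N_k$.
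\end{lemma}

\begin{proof}
Let $\Pi_k$ be the orthogonal projection of $L^2(G)$ onto the $D$-dimensional space of polynomials of degree at most $k$. Choose a maximal subset of $\mathcal L_p(\gamma)$ whose images under $\Pi_k$ are pairwise more than $e^{-k}$ apart. By comparing volumes, it has at most $(1+Ce^k)^D\le e^{2kD}$ elements $f_*$. Let $\mathcal N_k$ consist of their truncations $\phi_*=\min\{f_*,1/u\}$. Concentration gives $G(f_*>1/u+t)\le2e^{-ct/u}$. So $\|f_*-\phi_*\|_{\exp}\le Cu$, which also gives the bounds on the integrals.

Given $f$, choose $f_*$ so that $h=f-f_*$ satisfies $\|\Pi_kh\|_{L^2}\le e^{-k}$. It remains to show that $\|h\|_{\exp}\le Cu$. For independent $X,X'\sim G$, put $X_\alpha=X\cos\alpha+X'\sin\alpha$ and $Th(X)=\E[h(X_u)\mid X]$. As in the Maurey-Pisier argument \cite{pisier},
\[
h(X_u)-h(X)=\int_0^u\langle\nabla h(X_\alpha),\dot X_\alpha\rangle\,d\alpha,
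\]
where $\dot X_\alpha\sim G$ is independent of $X_\alpha$. Jensen's inequality gives $\int e^{t(h-Th)}dG\le e^{2\gamma^2u^2t^2}$ for all real $t$. Hence $\|h-Th\|_{\exp}\le Cu$.

The operator $T$ multiplies Hermite polynomials of degree $j$ by $\cos^ju$. Therefore $\|Th\|_{L^2}\le e^{-k}+C\cos^ku\le Ce^{-1/(2u^2)}$. Also, $Th$ is $2\gamma$-Lipschitz with mean zero. For $t\ge u$, Chebyshev's inequality and concentration give
\[
G(|Th|>t)\le\min\big\{Cu^{-2}e^{-1/u^2},\,2e^{-t^2/(8\gamma^2)}\big\}\le2e^{-c\max\{u^{-2},t^2\}}\le2e^{-ct/u}.
\]
Thus $\|Th\|_{\exp}\le Cu$ as well.
\end{proof}

\begin{lemma}\label{learn}
Let $k\ge k_0$ and $n\ge2k^2\binom{p+k}k$. For every $f\in\mathcal L_p(\gamma)$, the output of Algorithm \ref{alg} satisfies $\TV(\Law(Y),\mu)\le k^{-cn}$ and $\Law(Y)\le(nk+1)G$.
\end{lemma}

\begin{proof}
Let $\phi_*$ approximate $f$ as in Lemma \ref{net}. By Hoeffding's inequality, one draw in line 2 fails with probability at most $2e^{2kD-2nu^4}\le1/2$. So the joint law of the accepted points is at most $2G^{\otimes n}$. By the exponential Markov inequality,
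\[
\frac1n\sum_j|f-\phi_*|(y_j)\le Cu\log k
\]
except with probability $2(2/k)^n$. Condition on points for which this holds. Then $|\widehat Z/Z-1|\le Cu\log k$. With $z=Z/\widehat Z$, we have $g/\widehat Z=zf$ and
\begin{equation}\label{best}
\|zf-\phi_*\|_{\exp}\le v:=Cu\log k .
\end{equation}

We next use the regret bound for exponential weights \cite[Theorem 2.2]{cbl}. For convex losses whose range in each round has length at most $B$, the weighted average of $\mathcal N_k$ with learning rate $\beta$ has regret at most $\beta^{-1}\log|\mathcal N_k|+n\beta B^2/8$ on every sequence. Taking $B=1/u$ and $\beta=4u^3$ gives
\begin{equation}\label{regret}
\sum_i|zf-\phi_i|(x_i)\le\sum_i|zf-\phi_*|(x_i)+nu .
\end{equation}

For large $k_0$ we have $\varepsilon\le\varepsilon_i\le2\varepsilon\le1$ and $\varepsilon\le q_i\le k$. The bound on $\Law(Y)$ follows, because $Y$ is one of the $x_i$ or a new Gaussian point. Put
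\[
a_i=|zf-\phi_i|(x_i)/\varepsilon,\qquad b_i=|\phi_i(x_i)/q_i(x_i)-1|.
\]
Then
\[
|1-w_i|\le a_i+b_i\le(\varepsilon+b_i)e^{a_i/\varepsilon}.
\]
Here $b_i\in[0,1]$, and its conditional mean given the past is $\int|\phi_i-q_i|\,dG\le3\varepsilon$. By (\ref{best}) and $q_i\le k$, the conditional mean of $\exp(|zf-\phi_*|(x_i)/v)$ is at most $2k$. Since $v/\varepsilon^2=Ck^{-1/20}\log k$, Jensen's inequality and (\ref{regret}) give
\[
\E\exp\Big(\frac2\varepsilon\sum_ia_i\Big)\le\big(e^{2u/\varepsilon^2}(2k)^{2v/\varepsilon^2}\big)^n\le2^n .
\]

Let $\lambda=\frac12\log(1/\varepsilon)$, so that $1\le\lambda\le1/\varepsilon$. The conditional means of $(\varepsilon+b_i)^2$ and $e^{2\lambda b_i}$ are at most $8\varepsilon$ and $1+3\varepsilon e^{2\lambda}=4$. By Cauchy-Schwarz,
\[
\E\prod_i|1-w_i|\le(16\varepsilon)^{n/2},\qquad\E e^{\lambda\Delta}\le3^n .
\]
The pairs $(x_i,w_i)$ satisfy the hypothesis of Proposition \ref{select}. Removing the conditioning, we obtain
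\[
\TV(\Law(Y),\mu)\le2(2/k)^n+(16\varepsilon)^{n/2}+n3^ne^{-(\lambda-1)n/4}\le k^{-cn}.\qedhere
\]
\end{proof}

\begin{lemma}\label{free}
For $N\ge N_0$ and every $p$, some sampler using at most $N$ values of $g$ satisfies $\TV(\Law(Y),\mu)\le e^{-cN}$ and $\Law(Y)\le NG$ for all $f\in\mathcal L_p(\gamma)$.
\end{lemma}

\begin{proof}
Let $B$ be an integer depending only on $\gamma$, and let $n=\lfloor N/(2B)\rfloor$. Let $\widehat Z$ be the average of $g$ over $nB$ independent Gaussian points. If it is zero, return the first of them. By concentration, $z=Z/\widehat Z$ satisfies $|z-1|\le1/100$ except with probability $2e^{-cN}$. Condition on such a value of $z$.

Draw $n$ new blocks of $B$ Gaussian points. Let $w_i$ be the average of $g/\widehat Z$ over block $i$. Choose $x_i$ from that block with probability proportional to $g$, taking its first point if $w_i=0$. These pairs are independent and satisfy the hypothesis of Proposition \ref{select}. Return the point selected there.

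The block average of $f$ has mean one and is $\gamma/\sqrt B$-Lipschitz on $\R^{pB}$. For large $B$, concentration gives $\E e^{9|1-w_i|}\le2$, and hence $\E|1-w_i|\le1/9$. The conditional error is therefore at most $9^{-n}+n2^ne^{-2n}$. Finally, $Y$ is always one of at most $N$ points with law $G$.
\end{proof}

\begin{lemma}\label{tvw}
Suppose that the probability measures $\nu$ and $\mu$ have densities with $L^2(G)$ norm at most $N$. Then $W_2(\nu,\mu)\le6(N\,\TV(\nu,\mu))^{1/4}$.
\end{lemma}

\begin{proof}
Let $t=\TV(\nu,\mu)>0$ and $\alpha_\pm=(\nu-\mu)_\pm/t$. By Jensen's inequality, $\mathrm{KL}(\alpha_\pm|G)\le\log(N^2/t^2)$. Talagrand's inequality \cite{tal} states that $W_2^2(\alpha,G)\le2\,\mathrm{KL}(\alpha|G)$. Leaving the common mass in place gives
\[
W_2^2(\nu,\mu)\le tW_2^2(\alpha_+,\alpha_-)\le16t\log(N/t)\le32\sqrt{Nt}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

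\begin{proof}
Put
\[
k=\max\Big\{\Big\lfloor\frac{\log N}{2\log2p}\Big\rfloor,\ \big\lfloor N^{1/(8p)}\big\rfloor\Big\},
\]
so that $\Lambda\le\log(2k+4)+8\log(k+1)$. If $k<k_0$, then $\Lambda\le C$ and we use Lemma \ref{free}.

If $k\ge k_0$, then $\Lambda\le C\log k$. Whichever term attains the maximum,
\[
\binom{p+k}k\le\min\{(2p)^k,k^{2p}\}\le\sqrt N,\qquad4k^2\le\sqrt N
\]
for $N\ge N_0$. So Lemma \ref{learn} applies with $n=\lfloor N/2\rfloor$.

In both cases $\TV(\Law(Y),\mu)\le e^{-cN\Lambda}$ and $\Law(Y)\le N^2G$. The densities of $\Law(Y)$ and $\mu$ thus have $L^2(G)$ norm at most $N$. Lemma \ref{tvw} gives the $W_2$ bound after decreasing $c$ and increasing $N_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The first statement combines Theorems \ref{lower} and \ref{upper}. For the second, note that $\log2\le\Lambda(\ell,p)\le C\log\ell$ for all $p$ and large $\ell$. Fix $t>0$ and put $N=\lceil t\ell/\Lambda(\ell,p)\rceil$. For large $\ell$ we have $\sqrt\ell\le N\le\ell^2$, so $\Lambda(N,p)/\Lambda(\ell,p)\in[1/2,2]$. Hence $t\ell/2\le N\Lambda(N,p)\le4t\ell$. A small $t$ gives $\mathcal E_N>\delta$, and a large $t$ gives $\mathcal E_N\le\delta$. The claim follows because $\mathcal E_N$ is nonincreasing in $N$. The same argument applies to total variation.
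\end{proof}

\begin{thebibliography}{99}\small
\bibitem{cr} G. Casella and C. P. Robert, \emph{Rao-Blackwellisation of sampling schemes}, Biometrika, 83 (1996).
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, arXiv:2304.02599.
\bibitem{hb} D. Holzm\"uller and F. Bach, \emph{Convergence rates for non-log-concave sampling and log-partition estimation}, J. Mach. Learn. Res., 26 (2025).
\bibitem{sfs} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu and Y. Liu, \emph{Schr\"odinger-F\"ollmer sampler: sampling without ergodicity}, arXiv:2106.10880.
\bibitem{jklz} Y. Jiao, L. Kang, Y. Liu and Y. Zhou, \emph{Convergence analysis of Schr\"odinger-F\"ollmer sampler without convexity}, arXiv:2107.04766.
\bibitem{kellogg} O. D. Kellogg, \emph{On bounded polynomials in several variables}, Math. Z., 27 (1928).
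\bibitem{kp} R. A. Kronmal and A. V. Peterson, \emph{A variant of the acceptance-rejection method for computer generation of random variables}, J. Amer. Statist. Assoc., 76 (1981).
\bibitem{lwz} H. Lin, X. Wang and X. Zhang, \emph{Accelerated Schr\"odinger-F\"ollmer samplers}, arXiv:2605.26800.
\bibitem{ns} N. Nisan and M. Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity, 4 (1994).
\bibitem{novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.
\bibitem{tal} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996).
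\bibitem{vn} R. Vence-Nogueira, \emph{The dimension-free query complexity of exact Gaussian tilting}, arXiv:2612.35381.
\bibitem{vyb} J. Vyb\'iral, \emph{A variant of Schur's product theorem and its applications}, Adv. Math., 368 (2020).
\bibitem{wz1} X. Wang and X. Zhang, \emph{Multimodal sampling via Schr\"odinger-F\"ollmer samplers with temperatures}, arXiv:2512.23965.
\bibitem{wz2} X. Wang and X. Zhang, \emph{Total variation error bounds for Schr\"odinger-F\"ollmer samplers}, arXiv:2611.12447.
\bibitem{zs} H. Zhou and T. Suzuki, \emph{Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities}, arXiv:2611.05813.
\bibitem{zw} Z. Zou and M. Wang, \emph{The serial sampling exponent under functional inequalities}, arXiv:2612.37448.
\end{thebibliography}

\end{document}
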